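# Bidirectional compression with general operators for distributed or federated learning: when the iterates converge in distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Philippenko and Dieuleveut proved that their algorithm Artemis converges in distribution when messages are sparsified, and deduced a lower bound on its asymptotic variance. They left open the case of other operators, including the quantization used in their experiments. We show that the theorem fails for quantization: on $F(w)=\frac12\|w\|^2$ there can be $2^{d-2}$ stationary laws, whose errors differ by a factor of order $\sqrt d$. We then prove three results that replace it. If the gradient noise has a positive density, the limit law is unique. If the noise is only non-degenerate, as with finite datasets, the quantized memory is uniquely ergodic. This gives the exact limit law for small steps and a central limit theorem for averaging. Finally, after a random rotation, *every* unbiased operator is equal in law to a random linear map, and the original theorem holds in full. The positive results cover bidirectional compression, heterogeneous data and partial participation.

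## 1 Introduction

In distributed and federated learning, $N$ workers and a central server solve
$$\min_{w\in\mathbb R^d}F(w),\qquad F=\frac1N\sum_{i=1}^NF_i,$$
while exchanging compressed stochastic gradients. The Artemis framework [PD20] compresses both directions and uses a memory to cancel data heterogeneity. It contains QSGD [A+17] and Diana [M+19] as special cases.

With a constant step size $\gamma$, the error of these methods saturates. Upper bounds on the saturation level only use the variance of the compression operator. Determining the level itself, or building confidence intervals, requires the limit law of the iterates.

Theorem 3 of [PD20] provides such a law for stochastic sparsification. Its proof runs two copies of the algorithm with the same randomness and relies on $\mathcal C(x)-\mathcal C(y)=\mathcal C(x-y)$. Quantization is discontinuous, and the authors leave other operators as an open direction.

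Memory adds a second difficulty. Its learning rate stays fixed when $\gamma\to0$, so it keeps fluctuating after the model has converged. The asymptotic variance depends on the equilibrium of these fluctuations, and one must first show that there is only one.

Our contributions, summarized in Table 1, are the following.

1. **The theorem of [PD20] does not extend to quantization** (Theorem 1). With memory there can be exponentially many stationary laws. Without memory, the initial point can be forgotten as slowly as $1/\log k$.
2. **A positive noise density restores uniqueness**, for all admissible step sizes (Theorem 2).
3. **The quantized memory has a unique equilibrium, even for discrete noise** (Theorem 3). We deduce the exact asymptotic covariance of Artemis (Theorem 4). It can differ from what the sparsification analysis suggests by factors that grow with the dimension (Proposition 1).
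4. **A random rotation makes every unbiased operator linear in law.** The theorem of [PD20] then holds for all operators, with a non-asymptotic lower bound (Theorem 5).

*Table 1: Convergence in distribution of Artemis.*

| Operator | Gradient noise | Conclusion | Reference |
|---|---|---|---|
| Sparsification | any | unique law, rate $1-\gamma\mu$ | [PD20] |
| $1$-quantization | some noiseless coordinates | can fail | Theorem 1 |
| $s$-quantization | positive density | unique law, linear rate | Theorem 2 |
| Any quantizer | non-degenerate, possibly discrete | Gaussian limit as $\gamma\to0$ | Theorems 3, 4 |
| Any operator, rotated | any | unique law, rate $1-\gamma\mu$ | Theorem 5 |

Section 2 gives the setting and related work, Section 3 the results, and Section 4 their extension to partial participation. Proofs are in the appendix.

## 2 Problem statement

At iteration $k$, worker $i$ receives a random function $g^i_{k+1}$ with $\mathbb E g^i_{k+1}(w)=\nabla F_i(w)$. These functions are i.i.d. over time and independent across workers. Artemis performs
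$$Z_k^i=\mathcal C_{\rm up}\big(g^i_{k+1}(w_k)-h_k^i\big),\qquad h^i_{k+1}=h^i_k+\alpha Z^i_k,$$
$$\hat g_k=\frac1N\sum_{i=1}^N(h^i_k+Z^i_k),\qquad w_{k+1}=w_k-\gamma\,\mathcal C_{\rm dwn}(\hat g_k).$$
Each compression uses fresh randomness. The variant without memory has $\alpha=0$ and $h_k^i=0$.

The state $(w_k,(h^i_k)_i)$ is a Markov chain. We write $\Theta_k$ for the law of $w_k$, $\mathcal W_2$ for the Wasserstein distance, $w_*$ for the minimizer, and $h^i_*=\nabla F_i(w_*)$.

### 2.1 Assumptions

The first four assumptions are those of [PD20] and hold throughout.

**Assumption 1.** $F$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption 2.** For all $i,w,w'$, we have $\mathbb E\|g^i(w)-g^i(w')\|^2\le L\langle\nabla F_i(w)-\nabla F_i(w'),w-w'\rangle$.

**Assumption 3.** The noises at the optimum, $\xi^i=g^i(w_*)-h^i_*$, are square integrable. We set $\sigma_*^2=\frac1N\sum_i\mathbb E\|\xi^i\|^2$ and $B^2=\frac1N\sum_i\|h^i_*\|^2$.

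**Assumption 4.** Both operators are unbiased, and $\mathbb E\|\mathcal C_{\rm up/dwn}(x)-x\|^2\le\omega_{\rm up/dwn}\|x\|^2$.

We abbreviate
$$\omega=\omega_{\rm up},\qquad\beta=1+\omega_{\rm dwn},\qquad E=\beta\big((1+\omega)\sigma_*^2+\mathbf 1_{\alpha=0}\,\omega B^2\big).$$
Step sizes are always *admissible*, meaning
$$0\le\alpha\le\frac1{1+\omega},\qquad 0<\gamma\le\gamma_{\max}=\frac1{\beta L\,(1+12(1+\omega)/N)},\qquad \gamma\mu\le\frac\alpha2\ \text{ if }\alpha>0 .$$

**Definition 1.** A *quantizer* is an unbiased operator $Q(x)=\|x\|\,v(x/\|x\|,U)$, with $Q(0)=0$ and $U$ a random seed, such that for some constant $C_Q$ and all unit vectors $u,u'$,
$$\|v(u,U)\|\le C_Q,\qquad \mathbb P\big(v(u,U)\ne v(u',U)\big)\le C_Q\|u-u'\|.$$

The $s$-quantization of [A+17] is the case $v_j=\lfloor su_j+U_j\rfloor/s$ with $U$ uniform on $[0,1)^d$. It has $\omega=\min(d/s^2,\sqrt d/s)$. Stochastic rounding of $x/\|x\|$ on a finite non-uniform grid is another example.

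The last assumption is used only in Theorems 3 and 4.

**Assumption 5 (Non-degeneracy).** For each $i$, either $\xi^i=0$ a.s., or there is a point $z$ in the support of $\xi^i$ such that $\mathcal C_{\rm up}(\xi^i-z)$ has a nonsingular covariance.

This holds if $\operatorname{Cov}\xi^i$ is nonsingular, but it is much weaker. For $s$-quantization, two samples per worker suffice if their normalized difference has no coordinate in $\mathbb Z/s$. For $s=1$, it suffices that every coordinate of $\xi^i$ has positive variance (Lemma 3).

### 2.2 Related work on compression

Dieuleveut, Durmus and Bach [DDB20] analyze SGD as a Markov chain through Wasserstein contraction, and [PD20] adapts their argument to sparsification. For least squares, Philippenko and Dieuleveut [PD24] show that quantization is only Hölder in mean square. They still obtain rates and asymptotic normality in terms of the noise covariance at the optimum. Gaussian limits for small steps and for averaging are classical [Pfl86, PJ92], and Theorem 4 without memory is of that kind. To our knowledge, the equilibrium of a quantized memory with a fixed learning rate had not been shown to be unique.

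Multiple stationary laws are known for non-convex SGD [SZ25]. Exponential hitting times are known for gradient descent with stochastic rounding on a fixed grid [SR26]. Theorem 1 involves neither non-convexity nor a fixed grid.

Our proof of Theorem 3 uses asymptotic coupling [HMS11]. The classical criterion for random maps with place-dependent probabilities [BDEG88] does not apply, because here the probabilities can vanish and are singular at the atoms of the noise. Stability of feedback quantizers has also been studied in source coding [Kie82].

Random rotations are a standard way to reduce quantization error or remove bias [S+17, V+21]. We use them for a different purpose.

## 3 Theoretical results

### 3.1 Quantization at a fixed step size

**Theorem 1 (Failure of convergence in distribution).** Let $d\ge4$, $N=1$, $F(w)=\frac12\|w\|^2$ and $g(w)=w+(\xi_1,\xi_2,0,\dots,0)$, with $\xi_1,\xi_2$ independent standard Gaussians. Use $1$-quantization on the uplink and no downlink compression. Let $h_0=0$ and $A=\{j\ge3:w_{0,j}\neq0\}$. The following holds for every admissible $\gamma$.

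1. *With memory*, take $\alpha=1/(2(1+\omega))$. Every limit point $\pi_A$ of the time-averaged laws of the chain is stationary. Under $\pi_A$, we have $w_j=0$ for $j\ge 3$ outside $A$, and
$$\mathbb E_{\pi_A}w_j^2\ge\gamma\sqrt{\gamma\alpha}/400\quad\text{for }j\in A.$$
Hence there are at least $2^{d-2}$ stationary laws. Moreover, $\mathbb E_{\pi_\emptyset}\|w\|^2\le58\gamma$.
2. *Without memory*, let $\Theta_k^0$ be the law of $w_k$ started from $0$. Then
$$\liminf_{K\to\infty}\ \frac{\log K}{K}\sum_{k<K}\mathcal W_2(\Theta_k,\Theta^0_k)\ge\frac{\gamma\sqrt{|A|}}8 .$$

**Theorem 2 (Noise with a density).** Suppose each $g^i(w)$ has a positive density, jointly continuous in $w$ and in its argument. Use $s$-quantization on the uplink, and $s'$-quantization or the identity on the downlink. Then the chain has a unique stationary law. Its $w$-marginal $\pi$ satisfies $\mathcal W_2^2(\Theta_k,\pi)\le C_0\rho^k$ for some $\rho<1$, where $C_0$ depends on the initial state.

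We comment on these two results.

1. **The saturation level depends on the initial point.** Take $\gamma=\gamma_{\max}$ in Theorem 1.1. The level is $O(\gamma)$ for $A=\emptyset$ and $\Omega(\gamma\sqrt d)$ for $A=\{3,\dots,d\}$. The second value is the order of the worst-case upper bound.
2. **The rate in Theorem 2 cannot be uniform.** Add independent $\mathcal N(0,\varepsilon^2)$ noise to the noiseless coordinates in Theorem 1. Theorem 2 then applies, but each $\Theta_k$ is continuous as $\varepsilon\to0$. So no pair $(C_0,\rho)$ works for all small $\varepsilon$.
3. **There are also arithmetic obstructions.** Appendix B.1 gives four heterogeneous workers in dimension $2$ for which QSGD has a continuum of stationary laws, at every admissible step size.

### 3.2 Ergodicity of the memory and limit law

Finite datasets produce discrete noise, which Theorem 2 does not cover. To handle it, freeze the model at $w_*$. The centered memories $m^i=h^i-h^i_*$ then follow
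$$m^i_{k+1}=m^i_k+\alpha\,\mathcal C_{\rm up}(\xi^i_{k+1}-m^i_k).\tag{1}$$

**Theorem 3 (Ergodicity of the memory).** Let $\mathcal C_{\rm up}$ be a quantizer, let $\alpha>0$, and let Assumption 5 hold. Then the chain $(m^1_k,\dots,m^N_k)$ defined by (1) has exactly one stationary law, $\nu=\nu^1\otimes\dots\otimes\nu^N$.

The proof starts from the following observation. When two nearby memories emit the same symbol $v$, their difference changes to first order by
$$\delta\mapsto\delta-\alpha\langle u,\delta\rangle v,$$
where $u$ is the direction of the quantized vector. Since $\mathbb Ev=u$, this is a noisy, damped Kaczmarz projection [SV09], and it does not expand in mean square. Different symbols are emitted with probability of order $\|\delta\|$. This rare event dominates $\mathbb E\|\delta\|^2$, but it is negligible for $\mathbb E\|\delta\|^{1/2}$.

Let $(m^i)_i\sim\nu$ if $\alpha>0$, and $m^i=-h^i_*$ if $\alpha=0$. With fresh noises and compressions, define
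$$\Sigma=\operatorname{Cov}\Big[\mathcal C_{\rm dwn}\Big(\frac1N\sum_i\big(m^i+\mathcal C_{\rm up}(\xi^i-m^i)\big)\Big)\Big].$$

**Theorem 4 (Limit law of quantized Artemis).** Let $\mathcal C_{\rm up}$ be a quantizer and $\mathcal C_{\rm dwn}$ a quantizer or the identity. Fix $\alpha$, and if $\alpha>0$ let Assumption 5 hold. Suppose $\nabla F$ is differentiable at $w_*$, with derivative $H$. The following holds for every initial state.

1. Let $\Sigma_\infty$ solve $H\Sigma_\infty+\Sigma_\infty H=\Sigma$, and let $k_\gamma=\lceil\log(1/\gamma)/(\gamma\mu)\rceil$. Then
$$\lim_{\gamma\to0}\ \sup_{k\ge2k_\gamma}\mathcal W_2\Big(\operatorname{Law}\Big(\frac{w_k-w_*}{\sqrt\gamma}\Big),\mathcal N(0,\Sigma_\infty)\Big)=0 .$$
In particular, the saturation level is $\frac\gamma2\operatorname{Tr}(H^{-1}\Sigma)+o(\gamma)$.
2. Suppose also that $\nabla F(w)=H(w-w_*)+O(\|w-w_*\|^2)$. Use steps $\gamma_k=\gamma_0(k+1)^{-a}$ with $\frac12<a<1$. Then $\bar w_K=\frac1K\sum_{k<K}w_k$ satisfies
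$$\sqrt K(\bar w_K-w_*)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1}).$$

Only second moments of the noise are needed. Note also that $\Sigma$ is an average over $\nu$, whereas [PD20] evaluates the covariance at $h=h_*$. For sparsification this changes the trace by a factor of at most $2$. For quantization the effect can be much larger.

**Proposition 1.** Consider $1$-quantization, so that $\omega=\sqrt d$, and $\alpha=1/(2(1+\omega))$.

1. There are problems with $N=1$, nonsingular noise covariance and no downlink compression on which $\operatorname{Tr}\Sigma=O(1)$ without memory, but $\operatorname{Tr}\Sigma=\Omega(\sqrt d/\log d)$ with memory.
2. With memory and $1$-quantization in both directions, $\operatorname{Tr}\Sigma\le6\,\omega^{3/2}\sigma_*^2/\sqrt N$ on every problem satisfying Assumption 5.

**Interpretation.** By the first point, memory can be costly when gradients are nearly sparse. By the second, the lower bound of order $\omega_{\rm up}\omega_{\rm dwn}\sigma_*^2/N$ for sparsification is never attained by $1$-quantization when $N\ll\sqrt d$.

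### 3.3 Convergence in distribution and lower bound for every operator

For an operator $\mathcal C$, define its *rotated version*
$$\mathcal C^\circ(x)=\|x\|\,O^\top\mathcal C(Ox/\|x\|),\qquad \mathcal C^\circ(0)=0,$$
where $O$ is a fresh uniformly random orthogonal matrix generated from a shared seed. The message is that of $\mathcal C$ plus the norm, which quantizers send anyway. We take $d$ even; otherwise, add a dummy coordinate.

**Theorem 5 (Rotated operators).** Let $\mathcal C$ be any unbiased operator with variance parameter $\omega$.

1. There is a random matrix $M$, whose law does not depend on $x$, such that $\mathcal C^\circ(x)$ has the law of $Mx$ for every $x$. It satisfies $\mathbb EM=I$ and $\mathbb EM^\top M=(1+\omega^\circ)I$ for some $\omega^\circ\le\omega$.
2. Artemis with rotated operators in both directions has a unique stationary law. Its $w$-marginal $\pi$ satisfies $\mathcal W_2^2(\Theta_k,\pi)\le(1-\gamma\mu)^kC_0$, where $C_0$ depends on the initial state.
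3. With $E$ computed from $\omega^\circ_{\rm up}$ and $\omega^\circ_{\rm dwn}$, for every admissible $\gamma$,
$$\frac{\gamma E}{5LN}\le\mathbb E_\pi\|w-w_*\|^2\le\frac{12\gamma E}{\mu N}.$$

Only Assumptions 1–4 are used. In particular, the lower bound needs neither $\gamma\to0$ nor the higher derivatives and moments assumed in [PD20].

## 4 Partial participation

In the scheme PP2 of [PD20], each worker is active independently with probability $p$. This scheme is the recursion of Section 2 with memory rate $\alpha p$ and uplink operator $(b/p)\,\mathcal C_{\rm up}$, where $b$ is Bernoulli with mean $p$.

The new operator has variance parameter $(1+\omega)/p-1$. It is a quantizer if $\mathcal C_{\rm up}$ is one, and it inherits Assumption 5. Multiplication by $b/p$ also commutes with the rotation. Theorems 3–5 therefore apply with these parameters. So does Theorem 2, by restricting its proof to rounds in which all workers are active.

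## 5 Conclusion

Unbiasedness and a variance bound do not make compressed SGD converge in distribution. For quantization, the answer depends on the gradient noise, and the asymptotic variance depends on the equilibrium of the memory. A random rotation gives a unique limit law for every operator and every noise.

One case remains open: exact uniqueness at a fixed $\gamma$ for unrotated quantization with memory and discrete non-degenerate noise. There, Theorem 4 identifies the law only as $\gamma\to0$, and without a rate.

# Supplementary material

The letter $C$ denotes finite constants that may change from line to line.

## A Technical results

**Lemma 1 (One step).** Fix vectors $x,m^1,\dots,m^N$, and let $G^i$ be independent square integrable vectors. Set
$$Z^i=\mathcal C_{\rm up}(G^i-m^i),\qquad m^i_+=m^i+\alpha Z^i,\qquad x_+=x-\gamma\,\mathcal C_{\rm dwn}\Big(\frac1N\sum_i(m^i+Z^i)\Big).$$
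Write $D=\frac1N\sum_i\mathbb EG^i$, $S=\frac1N\sum_i\mathbb E\|G^i\|^2$ and $|m|^2=\frac1N\sum_i\|m^i\|^2$. Then
$$\mathbb E\|x_+\|^2\le\|x\|^2-2\gamma\langle D,x\rangle+\gamma^2\beta\Big(\|D\|^2+\frac1{N^2}\sum_i\big(\operatorname{Var}G^i+\omega\,\mathbb E\|G^i-m^i\|^2\big)\Big),\tag{2}$$
$$\mathbb E|m_+|^2\le(1-\alpha)|m|^2+\alpha S.\tag{3}$$
Equality holds in (2) if it holds in Assumption 4.

Let $V=\|x\|^2+c|m|^2$, where $c=4\gamma^2\beta(1+\omega)/(\alpha N)$ if $\alpha>0$. If $\alpha=0$, take $c=0$ and suppose $|m|^2=B^2$. If $\mu\|x\|^2\le\langle D,x\rangle$, $\|D\|^2\le L\langle D,x\rangle$ and $S\le2L\langle D,x\rangle+2\sigma_*^2$, then
$$\mathbb EV_+\le(1-\gamma\mu)V+12\gamma^2E/N.\tag{4}$$

*Proof.* Inequality (2) is a bias-variance decomposition. For (3), the bound $\alpha(1+\omega)\le1$ gives
$$\mathbb E[\|m^i_+\|^2\mid G^i]\le\|m^i\|^2+2\alpha\langle m^i,G^i-m^i\rangle+\alpha\|G^i-m^i\|^2=(1-\alpha)\|m^i\|^2+\alpha\|G^i\|^2.$$
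The sum in (2) is at most $N((1+2\omega)S+2\omega|m|^2)$. For $\alpha>0$, adding $c$ times (3) yields
$$\mathbb EV_+\le\|x\|^2-2\gamma\langle D,x\rangle+\gamma^2\beta\big(\|D\|^2+6(1+\omega)S/N\big)+c(1-\alpha/2)|m|^2 .$$
For $\alpha=0$, the last term is replaced by $2\gamma^2\beta\omega B^2/N$. The three hypotheses and admissibility give (4). ∎

Artemis is the case $x=w-w_*$, $m^i=h^i-h^i_*$, $G^i=g^i(w)-h^i_*$, and the hypotheses follow from Assumptions 1–3. Second moments therefore stay bounded. Every stationary law has a finite second moment, with $\mathbb E\|w-w_*\|^2\le12\gamma E/(\mu N)$.

**Lemma 2 (Quantizers).** Let $Q$ be a quantizer.

1. With a common seed, $\mathbb E\|Q(x)-Q(y)\|\le C\|x-y\|$.
2. If $m_+=m+\alpha Q(G-m)$, there is a random factor $\theta\le1+C_Q$ such that, for every $z$,
$$\|m_+-z\|\le\theta\|m-z\|+(1+\theta)\|G-z\|,\qquad \mathbb E[\theta^2\mid m,G]\le1-\alpha.\tag{5}$$

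*Proof.* For nonzero $x,y$, write $Q(x)-Q(y)=\|x\|(v-v')+(\|x\|-\|y\|)v'$. The two directions differ by at most $2\|x-y\|/\|x\|$, which gives the first point.

For the second, let $\Delta=G-m$ and $\theta=\|\Delta-\alpha Q(\Delta)\|/\|\Delta\|$, with $\theta=0$ if $\Delta=0$. Then $\mathbb E\theta^2\le1-2\alpha+\alpha^2(1+\omega)\le1-\alpha$, and $m_+=G-(\Delta-\alpha Q(\Delta))$. ∎

Since $\|Q(x)\|\le C_Q\|x\|$, the first point shows that a step of quantized Artemis, or of (1), is continuous in $L^2$ as a function of the state. In particular, these chains are Feller.

**Lemma 3.** For $1$-quantization, Assumption 5 holds if all coordinates of every $\xi^i$ have positive variance.

*Proof.* The case $d=1$ is immediate, so let $d\ge2$. The covariance dominates the diagonal matrix of rounding variances. The rounding of $x_j$ is random when $x_j$ and some other coordinate of $x$ are nonzero.

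Take any $z$ in the support, and suppose the $j$-th rounding variance of $\xi^i-z$ vanishes. Then every support point that differs from $z$ in coordinate $j$ agrees with $z$ elsewhere. Let $z'$ be such a point. For $l\ne j$, choose a support point $x$ with $x_l\ne z_l$. Then $x_j=z_j$, so coordinates $j$ and $l$ of $x-z'$ are nonzero. Hence $z'$ is suitable. ∎

## B Proofs of theorems

### B.1 Proof of Theorem 1

Let $\Delta=w-h+\xi$ and $R=\|\Delta\|$, and fix $j\ge3$. Then $\Delta_j=w_j-h_j$ is determined by the state. Given $R$, coordinate $j$ *jumps*, meaning $Z_j=R\operatorname{sign}\Delta_j$, with probability $|\Delta_j|/R$. Otherwise $Z_j=0$. If $j\notin A$, then $w_j=h_j=0$ forever, so let $j\in A$.

The planar Gaussian density is at most $1/(2\pi)$. Given the state, $R^2$ therefore has density at most $1/2$, and $R$ has density at most $r$ at the point $r$. For any $\varphi\ge0$, conditionally on the state,
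$$\mathbb E[\varphi(R)\mathbf 1_{\rm jump}]\le|\Delta_j|\int_0^\infty\varphi,\qquad\mathbb P({\rm jump})\ge|\Delta_j|\Lambda,\qquad\mathbb ER\ge1,\tag{6}$$
where $\Lambda=(2+\|w-h\|^2)^{-1/2}$. The second bound is Jensen's inequality. The third holds because $\mathbb ER\ge\mathbb E\|\xi\|$, by symmetry and convexity.

By (4) and (3), $\limsup\mathbb E\|w_k\|^2\le2$ and $\limsup\mathbb E\|h_k\|^2\le4$. Hence $\liminf\mathbb E\Lambda_k\ge14^{-1/2}>1/4$.

**With memory.** Limit points exist and are stationary, since the chain is tight and Feller. Put $\tau=\sqrt{\gamma|h_j|}$, $\tau_0=\sqrt{\gamma\alpha}\le\alpha\le1/6$ and $t=\Delta_j\operatorname{sign}h_j$. With $\operatorname{clip}$ the projection on $[-1,1]$, define
$$\Phi=\begin{cases}1/|w_j|&\text{if }h_j=0,\\ (2+\operatorname{clip}(t/\tau))/\tau&\text{if }0<|h_j|\le\alpha,\\0&\text{if }|h_j|>\alpha.\end{cases}$$
Without a jump, $h_j$ is unchanged and $t$ decreases by $\tau^2$, so $\Phi$ does not increase. When $|h_j|\le\alpha$, there are three cases.

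- If $h_j=0$, then $\Phi\,\mathbb P({\rm jump})\ge\Lambda$.
- If $h_j\neq0$ and $|t|>\tau/2$, then $\Phi\,\mathbb P({\rm jump})\ge\Lambda/2$.
- If $h_j\ne0$ and $|t|\le\tau/2$, a step without a jump decreases $\Phi$ by exactly $1$.

After a jump, $h_j^+=h_j\pm\alpha R$ is a.s. nonzero, and $\Phi_+\le3(\gamma|h_j^+|)^{-1/2}\mathbf 1_{|h_j^+|\le\alpha}$. Using (6),
$$\mathbb E[\Phi_+\mid w,h]\le\Phi-\tfrac12\Lambda\mathbf 1_{|h_j|\le\alpha}+12|\Delta_j|/\tau_0 .$$
Note that $\Lambda\mathbf 1_{|h_j|\le\alpha}\ge\Lambda-\min(1,h_j^2/\alpha^2)$. Average over time and pass to the limit, which the bounded second moments allow. Under $\pi_A$,
$$\tfrac14\le\mathbb Eh_j^2/\alpha^2+24\,\mathbb E|\Delta_j|/\tau_0.\tag{7}$$

Let $\epsilon=Z_j-\Delta_j$ and $q=\mathbb E\epsilon^2=\mathbb E[|\Delta_j|R]-\mathbb E\Delta_j^2$. We have
$$w_j^+=(1-\gamma)w_j-\gamma\epsilon,\qquad h_j^+=(1-\alpha)h_j+\alpha w_j+\alpha\epsilon.$$
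Stationarity gives
$$\mathbb Ew_j^2=\frac{\gamma q}{2-\gamma}\le\alpha q,\qquad\mathbb Eh_j^2\le\mathbb Ew_j^2+\alpha q\le2\alpha q.$$
Thus $\mathbb E\Delta_j^2\le6\alpha q\le q$, and $\mathbb E|\Delta_j|\le2q$ by (6). Now (7) gives $q\ge\tau_0/200$, so $\mathbb Ew_j^2\ge\gamma\tau_0/400$.

For $A=\emptyset$, the chain lives in a plane, where $\omega=\sqrt2$ is valid. Then (4) gives $\mathbb E\|w\|^2\le24(1+\sqrt2)\gamma\le58\gamma$.

**Without memory.** Let $y=w_j/\gamma$. It moves by $\pm R$ at a jump and is constant otherwise. Take $K\ge1/|y_0|$, and set
$$\Phi=\min(K,1/|y|)\mathbf 1_{|y|\le1},\qquad\bar y=\frac1K\sum_{k<K}\mathbb E|y_k|.$$
By (6),
$$\mathbb E[\Phi_+\mid w]\le\Phi-\gamma\Lambda\mathbf 1_{1/K\le|y|\le1}+2\gamma|y|(1+\log K).$$
Also by (6), the probability of entering $(-1/K,1/K)$ before time $K$ is at most $2\gamma\bar y$. Finally, $\mathbb P(|y_k|>1)\le\mathbb E|y_k|$. Summing over $k$,
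$$\frac1K\sum_{k<K}\mathbb E\Lambda_k\le(2\log K+5)\,\bar y+\frac1{\gamma K|y_0|}.$$
So $\liminf\bar y\log K\ge1/8$. We conclude with $\mathcal W_2(\Theta_k,\Theta_k^0)\ge|A|^{-1/2}\sum_{j\in A}\mathbb E|w_{k,j}|$. ∎

**An arithmetic obstruction.** In $\mathbb R^2$, let $a_1,\dots,a_4$ be the points $(\pm1,0)$ and $(0,\pm1)$. Let $F_i(w)=\psi(\|w-a_i\|)$, where $\psi'(r)=\min(2r,\max(1,2r/3))$.

Each $F_i$ is convex and $2$-smooth. Its tangential curvature is at least $2/3$, and so is its radial curvature when $\|w-a_i\|\notin[1/2,3/2]$. The four vectors $w-a_i$ are never all parallel. By compactness, $F$ is $\mu$-strongly convex for some $\mu>0$, and $w_*=0$ by symmetry.

Run QSGD with exact gradients and $s\ge2\sqrt2/\mu$. On the ball $\|w\|\le1/2$, every $\nabla F_i$ has norm $1$. Hence $\|w_+\|\le(1-\gamma\mu)\|w\|+\gamma\sqrt2/s\le1/2$, and all steps lie in $\frac\gamma{4s}\mathbb Z^2$. Every coset of this lattice that meets the ball carries a stationary law.

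### B.2 Proof of Theorem 2

We use Harris' theorem in the following form [HM11]. Suppose a kernel $P$ satisfies $PV\le\rho V+C$ with $\rho<1$. Suppose also that on each sublevel set of $V$, the laws $P(x,\cdot)$ dominate a common nonzero measure. Then $P$ has a unique stationary law $\Pi$, and $\int(1+V)\,d|P^n(x,\cdot)-\Pi|\le C'\rho'^{\,n}(1+V(x))$ for some $\rho'<1$.

This weighted distance bounds $\mathcal W_2^2$ up to a constant [Vil09, Theorem 6.15]. By (4), it suffices to prove the minorization for $3d$ steps, uniformly over a bounded set of initial states.

Let $e_j$ be the $j$-th basis vector. If the direction of $x$ is close enough to $\pm e_j$, then $Q(x)=\pm\|x\|e_j$ with probability at least $1/2$. By the density assumption, the law of $Z^i$ therefore dominates a multiple of Lebesgue measure on any compact part of $\mathbb Re_j\setminus\{0\}$, uniformly over bounded states.

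Devote three consecutive steps to each axis $j$. In these steps, require worker $i$ to send
$$(T+r^i_1)e_j,\qquad(-2T+r^i_2)e_j,\qquad(T+r^i_3)e_j.$$
Here $T$ is large, and the $3dN$ parameters $r$ range over a fixed large ball.

In these three steps, $\hat g_j$ equals $T$, $(\alpha-2)T$ and $(1-\alpha)T$, up to $O(1)$. The other coordinates of $\hat g$ are $O(1)$, and $\alpha<1$. So with probability at least $1/2$, a quantized downlink returns
$$\operatorname{sign}(\hat g_j)\|\hat g\|e_j=(\hat g_j+O(1/T))e_j.$$
The error is also $O(1/T)$ in $C^1$ as a function of $r$.

With bars denoting averages over workers, the three steps change $h^i_j$ by $\alpha(r_1^i+r_2^i+r_3^i)$, and they change $w_j$ by
$$-\gamma\big(3\bar h_j+(1+2\alpha)\bar r_1+(1+\alpha)\bar r_2+\bar r_3\big)+O(1/T).$$
The terms proportional to $T$ have cancelled. If the downlink is the identity, the error vanishes, and $w_j$ also moves by $-\gamma\bar h_j$ at each of the other steps.

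As $T\to\infty$, the map from $r$ to the final state thus converges in $C^1$, uniformly in the initial state, to an affine map. Its linear part is fixed and onto; for $\alpha=0$ the state is $w$ alone. Split $r$ into a component in the kernel of this linear part and a component orthogonal to it. Fix the first in the unit ball. For large $T$, the second is mapped diffeomorphically, with bounded Jacobian, onto a set containing the unit ball. The law after $3d$ steps therefore dominates a multiple of Lebesgue measure on the unit ball. ∎

### B.3 Proof of Theorem 3

Until the last step we consider one worker and drop the index $i$. Let $P$ be the kernel of (1). It is Feller and satisfies (3) with $S=\mathbb E\|\xi\|^2$. So stationary laws exist, and those of $P^2$ form a weakly compact set $\mathcal I$.

Run a second chain $\tilde m_k$ with the same noises and seeds. Set $\delta_k=\tilde m_k-m_k$ and $\Delta_k=\xi_{k+1}-m_k$.

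**Step 1: points of the support are reachable.** Let $z$ be in the support of $\xi$. The event that $\xi_1,\dots,\xi_n$ all lie within $\varepsilon$ of $z$ has positive probability. Conditionally on it, (5) gives
$$\|m_n-z\|_{L^2}\le(1-\alpha)^{n/2}\|m_0-z\|+C\varepsilon.$$
Hence any neighborhood of $z$ has positive probability at all large times, uniformly in the sense that the required time is bounded over bounded sets of starting points.

**Step 2: one step.** Fix $\Delta$ and $\delta\ne0$, and let $\delta_+=\delta+\alpha(Q(\Delta-\delta)-Q(\Delta))$. If $\Delta\ne0$, set
$$u=\frac\Delta{\|\Delta\|},\qquad\kappa=\frac{\langle u,\delta\rangle^2}{\|\delta\|^2},\qquad\eta=\min\Big(1,\frac{\|\delta\|}{\|\Delta\|}\Big)^{1/2}.$$
If $\Delta=0$, set $\kappa=1$ and $\eta=0$. We claim that
$$\mathbb E\|\delta_+\|^{1/2}\le\|\delta\|^{1/2}\big(1-\alpha\kappa/4+C\eta\big).\tag{8}$$

For $\Delta=0$, this follows from $\mathbb E\|\delta+\alpha Q(-\delta)\|^2\le(1-\alpha)\|\delta\|^2$. For $\|\delta\|\ge\|\Delta\|>0$, it follows from $\|\delta_+\|\le C\|\delta\|$.

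Otherwise, let $v$ and $\tilde v$ be the symbols of $\Delta$ and $\Delta-\delta$, and let $\delta^\circ=\delta-\alpha\langle u,\delta\rangle v$. Since $\mathbb Ev=u$ and $\alpha\,\mathbb E\|v\|^2\le1$,
$$\mathbb E\|\delta^\circ\|^2\le(1-\alpha\kappa)\|\delta\|^2.$$
Moreover,
$$\delta_+-\delta^\circ=\alpha\big(\|\Delta-\delta\|-\|\Delta\|+\langle u,\delta\rangle\big)v+\alpha\|\Delta-\delta\|(\tilde v-v).$$
The first term has norm at most $C\|\delta\|^2/\|\Delta\|$. The second has norm at most $C\|\Delta\|$, and is nonzero with probability at most $C\|\delta\|/\|\Delta\|$. Therefore
$$\mathbb E\|\delta_+-\delta^\circ\|^{1/2}\le C\|\delta\|^{1/2}\eta.\tag{9}$$
Jensen's inequality and subadditivity of the square root give (8).

**Step 3: two steps.** For $m_0=m$ and $\delta_0=\delta\ne0$, let
$$a(m,\delta)=\mathbb E\|\delta_2\|^{1/2}/\|\delta\|^{1/2}.$$
This function is bounded and continuous. Call $m$ *regular* if, starting from $m$, both $\Delta_0$ and $\Delta_1$ are a.s. nonzero. Let $\mathcal O$ be the open set of $m$ for which $\operatorname{Cov}Q(\xi-m)$ is nonsingular.

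*Claim.* Let $\delta^n\to0$ and $m^n\to m$, where either $m$ is regular or $m^n=m$ for all $n$. Then $\limsup a(m^n,\delta^n)\le1$. The inequality is strict if $m\in\mathcal O$ or if $m$ is an atom of $\xi$.

To prove it, pass to a subsequence along which $a(m^n,\delta^n)$ converges to its upper limit and $\delta^n/\|\delta^n\|\to t$. Let $X=(\|\delta_1\|/\|\delta^n\|)^{1/2}$, so that $\mathbb EX^2\le C$ by Lemma 2. Apply (8) twice, with $\kappa_1=\eta_1=0$ when $\delta_1=0$:
$$a(m^n,\delta^n)\le1-\tfrac\alpha4\,\mathbb E[\kappa_0+X\kappa_1]+C\,\mathbb E[\eta_0+X\eta_1].$$
Under either hypothesis, $\eta_0$ and $\eta_1$ tend to $0$ in probability. They are bounded, so the last expectation tends to $0$ by Cauchy-Schwarz. This proves the first assertion.

Suppose the limit equals $1$. Then $\mathbb E\kappa_0\to0$ and $\mathbb E[X\kappa_1]\to0$. If $m$ were an atom, it would not be regular, so $m^n=m$ and $\mathbb E\kappa_0\ge\mathbb P(\xi=m)>0$. Thus $m$ is not an atom, and $\langle\xi_1-m,t\rangle=0$ a.s.

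By (9), $\delta_1/\|\delta^n\|\to t$ in probability. So $X\to1$ and $\kappa_1\to0$ in probability, which gives
$$\langle\xi_2-m-\alpha Q(\xi_1-m),\,t\rangle=0\quad\text{a.s.}$$
By independence, $\langle Q(\xi_1-m),t\rangle$ is deterministic. Hence $m\notin\mathcal O$, and the claim is proved.

**Step 4: a contracting reference trajectory.** Let
$$A_r(m)=\max\Big(\tfrac12,\ \sup_{0<\|\delta\|\le r}a(m,\delta)\Big).$$
We find $r>0$ and $z$ in the support of $\xi$ such that the chain started at $z$ satisfies
$$\limsup_n\frac1n\sum_{l<n}A_r(m_{2l})<1\quad\text{a.s.}\tag{10}$$

*Case 1: some law in $\mathcal I$ charges an atom $z$ of $\xi$.* By ergodic decomposition, some ergodic $\nu\in\mathcal I$ charges $z$. By Step 3, $\lim_{r\to0}A_r\le1$ everywhere, strictly at $z$. So $\int A_r\,d\nu<1$ for small $r$. Since $\nu(\{z\})>0$, Birkhoff's theorem gives (10). This case includes $\xi=0$.

*Case 2: no law in $\mathcal I$ charges an atom of $\xi$.* If $\nu\in\mathcal I$, then $\nu P\in\mathcal I$, so $\nu$-almost every point is regular. Take $z\in\mathcal O$ from Assumption 5. By Step 1, $\nu(\mathcal O)>0$.

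Let $\bar A_r$ be the upper semicontinuous envelope of $A_r$. By Step 3, $\lim_{r\to0}\int\bar A_r\,d\nu<1$ for every $\nu\in\mathcal I$. The sets $\{\nu:\int\bar A_r\,d\nu<1\}$ are open, increase as $r\downarrow0$, and cover $\mathcal I$. By compactness, $\max_{\nu\in\mathcal I}\int\bar A_r\,d\nu<1$ for some $r$.

By (5), $\mathbb E[\|m_{k+1}\|\mid m_k]\le\sqrt{1-\alpha}\,\|m_k\|+C$. The strong law for martingale differences with bounded variances then shows that the empirical measures of $(m_{2l})_l$ are a.s. tight. Applied to $\varphi(m_{2l+2})-P^2\varphi(m_{2l})$, for a countable dense family of test functions $\varphi$, it shows that their limit points a.s. lie in $\mathcal I$. Upper semicontinuity gives (10).

**Step 5: local attraction.** Start from $m_0=z$, and let $\Pi_n=\prod_{l<n}A_r(m_{2l})$. By (10) and $\log A\le A-1$, we have $\Pi_n\to0$ a.s. The sequence $\Pi_n$ does not depend on $\delta_0$.

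The process $\|\delta_{2n}\|^{1/2}/\Pi_n$, stopped when $\|\delta_{2n}\|>r$, is a nonnegative supermartingale. With probability at least $1-\|\delta_0\|^{1/4}$, it never exceeds $\|\delta_0\|^{1/4}$. If in addition $\|\delta_0\|^{1/4}\sup_n\Pi_n\le\sqrt r$, it is never stopped and $\delta_{2n}\to0$. Thus
$$\mathbb P(\delta_{2n}\to0)\to1\quad\text{as }\delta_0\to0.$$

**Step 6: uniqueness.** Let $z=(z^1,\dots,z^N)$ be given by Step 4. Suppose the joint two-step chain has two distinct ergodic laws. Choose a bounded Lipschitz $\varphi$ whose integrals under them differ.

By Step 1 and independence of the workers, both laws have $z$ in their support. Each law therefore has starting points arbitrarily close to $z$ from which the time averages of $\varphi$ converge a.s. to its integral. By Step 5, the time averages along the chain started at $z$ converge to each of the two integrals with probability greater than $1/2$. This is impossible.

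So the two-step chain, and hence the chain itself, has a unique stationary law. It is a product, because a product of stationary laws is stationary. ∎

### B.4 Proof of Theorem 4

Write $w_{k+1}=w_k-\gamma_k\nabla F(w_k)+\gamma_k\zeta_{k+1}$. The $\zeta_k$ are martingale differences with conditional covariance $\Gamma(w_k,m_k)$. The function $\Gamma$ is continuous, and $\int\Gamma(w_*,m)\,d\nu(m)=\Sigma$. For $\alpha=0$, $\nu$ denotes the point mass at $(-h_*^i)_i$.

In part 1, limits are taken as $\gamma\to0$, and we call a time $k$ *late* if $k\ge k_\gamma$. In part 2, limits are taken as $K\to\infty$, and $k$ is late if $k\ge\sqrt K$.

**Moments.** By (4), $\mathbb E\|w_k-w_*\|^2\le C\gamma_k$ at late times, and also any fixed number of steps before them. For decreasing steps, this uses that the weight $c$ in $V$ decreases with $\gamma_k$. By (3), $\mathbb E|m_k|^2\le C$ at all times.

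**Uniform integrability.** Let $G^i_k=g^i_{k+1}(w_k)-h_*^i$. At these times, $G^i_k-\xi^i_{k+1}\to0$ in $L^2$. If $\alpha>0$, iterating (5) $n$ times bounds $\|m^i_k\|$ by a variable of $L^2$ norm at most $C(1-\alpha)^{n/2}$, plus $C_n\sum_{l=1}^n\|G^i_{k-l}\|$.

Hence $|m_k|^2$ is uniformly integrable over late times, in the limit considered. The same holds for $\|\zeta_{k+1}\|^2$ and $\Gamma(w_k,m_k)$, because
$$\|\zeta_{k+1}\|\le\|\nabla F(w_k)\|+C\sum_i(\|G^i_k\|+\|m^i_k\|).$$

**Averaging.** For intervals $I$ of late times with $|I|\to\infty$, we claim that
$$\frac1{|I|}\sum_{k\in I}\Gamma(w_k,m_k)\to\Sigma\quad\text{in }L^1.\tag{11}$$
Let $\lambda$ be the empirical measure of $(w_k,m_k)_{k\in I}$. The moment bounds make the laws of $\lambda$ tight, and any limit is a.s. supported on $\{w=w_*\}$.

For bounded continuous $\varphi$, the function $\tilde P\varphi(w,m)=\mathbb E[\varphi(m_{k+1})\mid w_k=w,m_k=m]$ is bounded, continuous and independent of the step size. By orthogonality of martingale differences, $\int(\tilde P\varphi-\varphi)\,d\lambda\to0$ in $L^2$.

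So the $m$-marginal of any limit is a.s. stationary for (1), and equals $\nu$ by Theorem 3. For $\alpha=0$ this is trivial. Continuity of $\Gamma$ and uniform integrability give (11).

**Part 1.** Take any times $k\ge2k_\gamma$. Define $y_{k-k_\gamma}=0$ and $y_{l+1}=(I-\gamma H)y_l+\sqrt\gamma\,\zeta_{l+1}$. The conditional covariances of the terms composing $y_k$ add up to
$$\gamma\sum_{l=k-k_\gamma}^{k-1}(I-\gamma H)^{k-1-l}\,\Gamma(w_l,m_l)\,(I-\gamma H)^{k-1-l}.$$
Cut this sum into blocks of length $\lfloor\varepsilon/\gamma\rfloor$, apply (11), and let $\varepsilon\to0$. The sum converges in $L^1$ to $\int_0^\infty e^{-tH}\Sigma e^{-tH}dt=\Sigma_\infty$.

Uniform integrability gives Lindeberg's condition. These are the two hypotheses of the martingale central limit theorem [HH80, Corollary 3.1], so $y_k\Rightarrow\mathcal N(0,\Sigma_\infty)$. Second moments converge as well, so the convergence holds in $\mathcal W_2$.

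Let $x_l=(w_l-w_*)/\sqrt\gamma$ and $\mathcal R(x)=\nabla F(w_*+x)-Hx$. The map $w\mapsto w-\gamma\nabla F(w)$ is $(1-\gamma\mu)$-Lipschitz, so
$$\|x_{l+1}-y_{l+1}\|\le(1-\gamma\mu)\|x_l-y_l\|+\sqrt\gamma\,\|\mathcal R(\sqrt\gamma y_l)\|.$$
Consequently,
$$\|x_k-y_k\|_{L^2}\le C(1-\gamma\mu)^{k_\gamma}+\frac1{\mu\sqrt\gamma}\sup_l\|\mathcal R(\sqrt\gamma y_l)\|_{L^2}.$$

By truncation, split $\zeta$ into bounded martingale differences and martingale differences that are small in $L^2$. The corresponding parts of $y_l$ are respectively bounded in $L^4$ and small in $L^2$. So $\|y_l\|^2$ is uniformly integrable. Since $\|\mathcal R(x)\|\le2L\|x\|$ and $\mathcal R(x)=o(\|x\|)$, the right-hand side tends to $0$.

**Part 2.** We have
$$H\sum_{k<K}(w_k-w_*)=\sum_{k<K}\zeta_{k+1}+\sum_{k<K}\frac{w_k-w_{k+1}}{\gamma_k}-\sum_{k<K}\mathcal R(w_k-w_*).$$
In $L^1$, the second sum on the right is $O(K^{a/2})$ by summation by parts, and the third is $O(K^{1-a})$. Both are $o(\sqrt K)$, as is the sum of the first $\sqrt K$ martingale differences. By (11) and the martingale central limit theorem, $K^{-1/2}\sum_{k<K}\zeta_{k+1}\Rightarrow\mathcal N(0,\Sigma)$. ∎

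### B.5 Proof of Proposition 1

For $1$-quantization, $\mathbb E\|Q(x)\|^2=\|x\|\|x\|_1$. Under $\nu$, (3) gives $\mathbb E\|m^i\|^2\le\sigma_i^2:=\mathbb E\|\xi^i\|^2$.

**First point.** In the example of Theorem 1, add independent noises $\xi_j=\pm1/d$, with uniform signs, for $j\ge3$. Without memory, $\operatorname{Tr}\Sigma=\mathbb E[\|\xi\|\|\xi\|_1]=O(1)$.

With memory, let $\Delta=\xi-m$. Conditionally on $m$ and $(\xi_j)_{j\ge3}$, the bounds (6) hold with $\Lambda=(4+2\|m\|^2)^{-1/2}$. Since $\mathbb E\|m\|^2\le3$, we have $\mathbb E\Lambda\ge10^{-1/2}$.

Fix $j\ge3$. Then $\mathbb E[|\Delta_j|\mid m]=\max(|m_j|,1/d)$. Let $\Phi(x)=\mathbf 1_{|x|\le\alpha}/\max(|x|,1/d)$. Stationarity and (6) give
$$\mathbb E[\Lambda\mathbf 1_{|m_j|\le\alpha}]\le\mathbb E[\Phi(m_j)\mathbf 1_{\rm jump}]=\mathbb E[\Phi(m_j^+)\mathbf 1_{\rm jump}]\le\tfrac2\alpha(1+\log d)\,\mathbb E|\Delta_j|.$$
Also $\mathbb P(|m_j|>\alpha)\le\mathbb E|\Delta_j|/\alpha$. Hence $\mathbb E|\Delta_j|\ge\alpha/(\sqrt{10}\,(3+2\log d))$, and
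$$\operatorname{Tr}\Sigma=\mathbb E[\|\Delta\|\|\Delta\|_1]-\mathbb E\|m\|^2\ge\sum_{j\ge3}\mathbb E|\Delta_j|-3=\Omega(\sqrt d/\log d).$$

**Second point.** Here $\operatorname{Tr}\Sigma=\mathbb E[\|\hat g\|\|\hat g\|_1]$. Since $\mathbb E\|\xi^i-m^i\|^2\le2\sigma_i^2$, we have $\mathbb E\|\hat g\|^2\le(1+2\omega)\sigma_*^2/N$.

Given its input, the number of nonzero coordinates of a message has second moment at most $2d$. So $\|m^i+Z^i\|_1$ has $L^2$ norm at most $3\sqrt d\,\sigma_i$, and $\|\hat g\|_1$ has $L^2$ norm at most $3\omega\sigma_*$. Cauchy-Schwarz concludes. ∎

### B.6 Proof of Theorem 5

**Linear representation.** By invariance of the Haar measure, $\mathcal C^\circ(Rx)$ has the law of $R\,\mathcal C^\circ(x)$ for every orthogonal $R$. For a unit vector $u$, set
$$a=\langle\mathcal C^\circ(u),u\rangle,\qquad b=\|\mathcal C^\circ(u)-au\|.$$
The law of $(a,b)$ does not depend on $u$. Averaging over the $R$ that fix $u$ shows that $\mathcal C^\circ(u)$ has the law of $au+bT$, where $T$ is uniform on the unit sphere of $u^\perp$ and independent of $(a,b)$.

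Since $d$ is even, there is an orthogonal antisymmetric matrix $J_0$. Let $J=O^\top J_0O$, with $O$ uniformly random and independent of $(a,b)$. Then $Ju$ is a unit vector orthogonal to $u$, and its law is invariant under the $R$ that fix $u$. So $Ju$ has the law of $T$. By positive homogeneity, the matrix
$$M=aI+bJ$$
has the required property. It satisfies $\mathbb EM=I$ and $M^\top M=(a^2+b^2)I$, with $\mathbb E(a^2+b^2)\le1+\omega$.

**Contraction.** The transition kernel depends on an operator only through the law of its output at each input. We may therefore replace every compression by an independent copy of the corresponding matrix $M$. From now on $\omega$ and $\beta$ denote the exact parameters of these matrices. The step sizes remain admissible.

Run two chains with the same oracles and matrices. By linearity, their difference follows the recursion of Lemma 1 with
$$x=w-w',\qquad m^i=h^i-h'^i,\qquad G^i=g^i(w)-g^i(w').$$
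The hypotheses of (4) hold with $\sigma_*=B=0$. The kernel thus contracts the squared Wasserstein distance associated with the norm $\sqrt V$ by the factor $1-\gamma\mu$. Banach's fixed point theorem gives the second point.

**Saturation level.** The upper bound follows from (4). For the lower bound, let $x=w-w_*$ and $D=\nabla F(w)$. Assumption 2 gives
$$\frac1N\sum_i\operatorname{Var}g^i(w)\ge\frac{\sigma_*^2}2-L\langle D,x\rangle,\qquad\frac1N\sum_i\|\nabla F_i(w)\|^2\ge\frac{B^2}2-L\langle D,x\rangle .$$
Inequality (2) is now an equality, and $\mathbb E\|G^i-m^i\|^2=\operatorname{Var}g^i(w)+\|\nabla F_i(w)-h^i\|^2$. Integrate (2) under the stationary law, and write $X=\mathbb E\langle D,x\rangle$:
$$2X\ge\frac\gamma N\Big(\frac E2-\beta(1+2\omega)LX\Big)\ge\frac{\gamma E}{2N}-\frac X6 .$$
Hence $X\ge\gamma E/(5N)$. Since $X\le L\,\mathbb E\|x\|^2$, the lower bound follows. ∎
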